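# Small-ball exponents and critical shrinkage for deep neural networks with heavy-tailed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prior of Castillo and Egels (2025) on deep ReLU networks, whose parameters are independent heavy-tailed variables multiplied by a small scale $\sigma$, and we ask which functions it penalises. One would expect a price for each nonzero weight. We show instead that a small ball around a continuous function has prior probability $\sigma^{I+o(1)}$, with an explicit exponent $I$ that takes only six values. For tails lighter than Cauchy, the network conditioned on such a ball around a generic function essentially has one hidden layer. In regression, tempered and mean-field variational posteriors then adapt at near-minimax rates to any fixed Hölder function of smoothness below $(d+3)/2$, even when $\sigma$ is almost exponentially small in the sample size and only polylogarithmically many weights are non-negligible. We find the exact scale at which they collapse to a constant, determine the effect of $\sigma$ on the worst-case risk over compositional classes, and show that the smoothness restriction cannot be relaxed in dimension one.

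**Keywords:** Bayesian deep neural networks, heavy-tailed priors, small-ball probabilities, fractional posteriors, variational Bayes.

## 1. Introduction

Bayesian neural networks are often made adaptive by randomising their support or their architecture (Polson and Ročková, 2018; Kong and Kim, 2025). Building on the series priors of Agapiou and Castillo (2024), Castillo and Egels (2025) showed that this step can be avoided. They fix a large architecture and draw each parameter as $\sigma\zeta$, with $\zeta$ heavy-tailed and $\log(1/\sigma)$ a power of $\log n$. The resulting tempered posterior adapts to smoothness and compositional structure, as does its mean-field approximation. For one hidden layer, related adaptation results are due to Agapiou et al. (2026) and, with a random width, to Nguyen et al. (2026).

This prior is usually understood as a soft form of weight selection. If the tail index is $\nu$, a weight of order one has probability about $\sigma^\nu$, so a function that needs $s$ weights should have probability about $\sigma^{\nu s}$. The proofs of Castillo and Egels (2025) use this count as a lower bound. It suggests that $\log(1/\sigma)$ acts as an $\ell_0$ penalty, and that the rate for a $\beta$-Hölder function is of order $(\log(1/\sigma)/n)^{\beta/(2\beta+d)}$, up to logarithms. We ask whether the count is correct: *what does the prior charge for a given function?*

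Two lines of work study similar questions for other objects. The first identifies the penalty that weight decay induces on functions (Savarese et al., 2019; Jacot, 2023). The second concerns large deviations, both for wide Gaussian networks (Vogel, 2024; Macci et al., 2026) and for heavy-tailed random walks, where the exponent does count the large jumps (Rhee et al., 2019).

We show that for deep ReLU networks the count is incorrect. The prior charges once for being non-constant, once for changing sign, and once for not being a clipped affine function. At the leading order it charges for nothing else. Our lower bound on the prior mass uses the well-known rescaling symmetry of ReLU networks (Neyshabur et al., 2015; see Kobialka et al., 2026, for its role in posteriors). The main work is the matching upper bound.

Since all competitive functions pay the same price, this price cancels from the posterior. Near-optimal rates can therefore hold even though every small neighbourhood of the truth has prior mass $e^{-cn}$. That ratios of prior masses suffice for contraction is classical (Ghosal et al., 2000; Zhang, 2006). Using this principle here requires the exact exponent.

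*Outline of the paper.* Section 2 introduces the framework, Section 3 states the results and Section 4 discusses them. The proofs are in Section 5, with two auxiliary lemmas in the Appendix.

*Notation.* Functions are defined on $[0,1]^d$. We write $\operatorname{osc}f=\sup f-\inf f$, and $\operatorname{dist}$ for the distance to a set in the supremum norm. We also use the weak distance $\Delta(f,g)=\int (1\wedge|f-g|)\,dx$. The constants $c,C>0$ may change from line to line.

## 2. Heavy-tailed Bayesian networks

### 2.1 Statistical framework

We observe $Y_i=f_0(X_i)+\xi_i$ for $1\le i\le n$. The $X_i$ are iid with law $P_X$, whose density is bounded away from zero and infinity, and the $\xi_i$ are independent standard normal variables. Fix $\alpha\in(0,1)$. The Rényi divergence satisfies
$$D_\alpha(f,f_0)=\frac{-1}{1-\alpha}\log\int e^{-\alpha(1-\alpha)(f-f_0)^2/2}\,dP_X\ \gtrsim\ \int (1\wedge|f-f_0|^2)\,dP_X\ \gtrsim\ \Delta(f,f_0)^2. \tag{1}$$
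In particular, rates in $D_\alpha$ give rates in $L^2(P_X)$ after clipping.

Let $\mathcal G$ be a compositional class in the sense of Schmidt-Hieber (2020). Its elements are $g_q\circ\dots\circ g_0$, where each component of $g_i$ depends on at most $t_i$ variables and lies in a fixed $\beta_i$-Hölder ball. For a fixed $\delta>0$, set
$$\beta_i^*=\beta_i\prod_{k>i}(\beta_k\wedge1),\qquad \phi_n=\max_i\Big(\frac{\log^{3+2\delta}n}{n}\Big)^{\beta_i^*/(2\beta_i^*+t_i)}.$$
This is the near-minimax rate of Castillo and Egels (2025).

### 2.2 Networks and prior

Let $\rho(t)=t\vee0$. A network with $L\ge3$ hidden layers of width $N\ge d+1$ is given by
$$z^0(x)=x,\qquad y^l=W_lz^{l-1}+v_l,\qquad z^l=\rho(y^l),\qquad f=y^{L+1}.$$
Under the prior $\Pi$, all weights and biases are independent and of the form $\theta_k=\sigma\zeta_k$. The $\zeta_k$ have a symmetric density $h$ such that, for some $\nu\ge1$,
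$$c_h^{-1}(1+|t|)^{-1-\nu}\le h(t)\le c_h(1+|t|)^{-1-\nu}. \tag{2}$$
This covers the Cauchy density and Student densities with $\nu$ degrees of freedom. Throughout,
$$\lambda=\log(1/\sigma).$$
In the statistical results we take
$$L=\lceil\log^{1+\delta}n\rceil,\qquad N=n,\qquad \log^{2(1+\delta)}n\le\lambda\le n. \tag{3}$$
The smallest value of $\lambda$ in (3) gives the prior of Castillo and Egels (2025), with the larger of their two widths.

### 2.3 Tempered and variational posteriors

Let $\mathcal L_n(f)=\frac12\sum_i\{(Y_i-f(X_i))^2-\xi_i^2\}$. The tempered posterior has density proportional to $e^{-\alpha\mathcal L_n}$ with respect to $\Pi$. Its mean-field approximation minimises the Kullback–Leibler divergence to it among products of shifted and rescaled copies of $h$.

**The symbol $\hat Q$ denotes either of these two distributions.** In the mean-field case we assume $\nu>2$, so that $h$ has a finite variance.

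## 3. Main results

### 3.1 Small-ball exponents

**Definition 1 (Ramps).** A *scalar ramp* is a map $\psi(t)=a\vee((ct+c')\wedge b)$ from $\mathbb R$ to $\mathbb R$, where $-\infty\le a\le b\le\infty$. A *ramp* is a function $x\mapsto\psi(w\cdot x)$ on $[0,1]^d$. We denote the set of ramps by $\mathcal R$.

For a continuous $f_0$, define $I=I(f_0)$ by the following table.

| | does not change sign | changes sign |
|---|---|---|
| $f_0=0$ | $0$ | |
| nonzero constant | $\nu$ | |
| non-constant ramp | $\nu(L+1)$ | $\nu(L+2)$ |
| any other function | $\nu(L+1)+1$ | $\nu(L+2)+1$ |

**Theorem 2.** *Let $f_0$ be continuous. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the following holds with some $C=C(f_0,\varepsilon,d,h)$. If $L\ge3$, $N\ge C$ and $\lambda\ge CL\log N$, then*
$$(N\lambda)^{-CL}\sigma^{I}\ \le\ \Pi\big(\|f-f_0\|_\infty\le\varepsilon\big)\ \le\ \Pi\big(\Delta(f,f_0)\le\varepsilon\big)\ \le\ (N\lambda)^{CL}\sigma^{I}.$$

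Under (3) we have $L\log(N\lambda)=o(\lambda)$. Both probabilities are then $\sigma^{I+o(1)}$, so all six levels are distinguished, although $L$ diverges.

The exponent can be read as follows. One chain of large weights, of probability $\sigma^{\nu(L+1)}$, compensates for the shrinkage in all layers. A large output bias, of probability $\sigma^\nu$, allows a change of sign. Finally, the first layer can compute an arbitrary function using weights of size about $\sigma$. The result reaches a neuron of the second layer with amplitude about $\sigma^2$, and the chain can amplify it provided the bias of that neuron is equally small. This last event has probability about $\sigma$. Complexity is thus obtained through one unusually *small* parameter.

**Remark 3 (One hidden layer).** Depth is essential. Take $L=d=1$ and $f_0(x)=x^2$. A neuron whose three parameters are at most $\sqrt\sigma$ in absolute value contributes at most $2\sigma$ to $f$. A function with $j$ affine pieces is at $\Delta$-distance at least $cj^{-2}$ from $f_0$. For $N\sigma\le\varepsilon\le c$, accuracy $\varepsilon$ therefore requires $j\ge c\varepsilon^{-1/2}$ neurons with a parameter above $\sqrt\sigma$. This has probability at most $(CN\sigma^{\nu/2})^j$, so the exponent is unbounded as $\varepsilon\to0$.

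### 3.2 Collapse of the depth

Let $\mathcal H_N$ be the set of functions $\psi(R_1+\dots+R_N)$, with $\psi$ a scalar ramp and $R_a\in\mathcal R$. Each of these is a clipped network with one hidden layer of width $2N$.

**Theorem 4.** *Let $\nu>1$, let $f_0\notin\mathcal R$ be continuous, and let $\varepsilon_0$ be as in Theorem 2. Set $\eta_0=(1\wedge(\nu-1))/(24d)$. If $N\to\infty$ and $L\log(N\lambda)=o(\lambda)$, then eventually*
$$\Pi\big(\operatorname{dist}(f,\mathcal H_N)>\sigma^{\eta_0}\ \big|\ \Delta(f,f_0)\le\varepsilon_0\big)\le\sigma^{\eta_0}.$$

The accuracy $\sigma^{\eta_0}$ is smaller than any power of $1/N$, so this is not a consequence of universal approximation.

### 3.3 Uniform rates over compositional classes

Let $s(\theta)=\#\{k:|\theta_k|\ge\sqrt\sigma\}$ be the number of non-negligible parameters.

**Theorem 5.** *Assume (3). For $n$ large enough, uniformly over $f_0\in\mathcal G$,*
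$$E_{f_0}\int D_\alpha(f,f_0)\,d\hat Q\lesssim\phi_n^2+\frac{L\lambda}{n},\qquad E_{f_0}\int s(\theta)\,d\hat Q\lesssim L+\frac{n\phi_n^2}{\lambda}.$$
*Conversely, let $f_0(x)=tx_1$ with $t^2=c_0(1\wedge L\lambda/n)$ and $c_0>0$ a small enough constant. Then*
$$E_{f_0}\int D_\alpha(f,f_0)\,d\hat Q\gtrsim 1\wedge\frac{L\lambda}{n}.$$

The scale thus enters the worst-case risk through an additive term of exact order $L\lambda/n$. It does not multiply the number of parameters. For a Lipschitz function on $[0,1]$, the rate $\phi_n$ is still attained with $\sigma=\exp(-n^{1/3})$, whereas counting weights would give about $n^{-2/9}$.

### 3.4 The critical scale

The lower bound in Theorem 5 uses a function that depends on $n$. For a fixed function, the additive term can disappear. Put
$$\bar f_0=\int f_0\,dP_X,\qquad \kappa^*=\frac\alpha2\operatorname{Var}f_0(X_1),\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.$$

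**Theorem 6.** *Let $f_0$ be a fixed non-constant $\beta$-Hölder function, with $0<\beta<(d+3)/2$. Assume (3), and that $\nu L\lambda/n\to\kappa\in[0,\infty)$.*

*(i) If $\kappa<\kappa^*$, then for every $\omega_n\to\infty$,*
$$E_{f_0}\hat Q\big(D_\alpha(f,f_0)\ge\omega_n\varepsilon_n^2\big)\to0.$$

*(ii) If $\kappa>\kappa^*$, then for every $\varepsilon>0$,*
$$E_{f_0}\hat Q\big(\|f-\bar f_0\|_\infty>\varepsilon\big)\to0.$$

The same rate, logarithmic factor included, therefore holds from the scale of Castillo and Egels (2025) down to
$$\sigma\approx\exp\Big(-\frac{\alpha\, n\operatorname{Var}f_0(X_1)}{2\nu L}\Big).$$
Beyond this point only the mean of $f_0$ is learned. For instance, with $\lambda=n/L^2$ the posterior adapts to all $\beta<(d+3)/2$, while by Theorem 5 only $O(L)$ of its parameters exceed $\sqrt\sigma$ on average.

### 3.5 Saturation

Strong shrinkage does have a cost, namely the loss of the approximation power of depth.

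**Theorem 7.** *Assume (3), $\nu>1$ and $\nu L\lambda/n\to\kappa<\kappa^*$.*

*(i) Let $f_0\notin\mathcal R$ be as in Theorem 6. If $\lambda/(n\varepsilon_n^2)\to\infty$, then*
$$E_{f_0}\hat Q\big(\operatorname{dist}(f,\mathcal H_N)>\sigma^{\eta_0}\big)\to0.$$

*(ii) Let $d=1$ and $f_0(x)=x^2$. The conclusion of Theorem 6(i) holds with $\beta=2$. If moreover $\lambda\ge n^{1/5}\log n$, then*
$$E_{f_0}\hat Q\big(\Delta(f,f_0)\le n^{-2/5}\log^{-2}n\big)\to0.$$

In dimension one, Theorem 6 thus fails for every $\beta>2$. The exponent $1/5$ is also sharp. If $\lambda\le n^a$ with $a<1/5$, Theorem 5 gives a rate at $x^2$ that is polynomially faster than $n^{-2/5}$.

## 4. Discussion

*Interpretation.* Our results agree with the theorems of Castillo and Egels (2025), and show that their procedure is very insensitive to the scale. They also show that the magnitude of a weight need not reflect its relevance. In the regime $\lambda=n/L^2$, a rough function is recovered at a near-optimal rate by weights almost all of which are below $\sqrt\sigma$. For the original scale, Theorems 2 and 4 apply in full, but our bound on $s(\theta)$ improves on the size of the approximating network only by a logarithmic factor.

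*Open questions.* Theorem 4 shows that a second wide nonlinear layer has a positive additional price. We do not know the exact price of $k$ such layers. It would describe the rates for smooth functions between the regimes of Theorems 5 and 7. We also leave open tail indices $\nu<1$, activations that are not homogeneous, and the validity of Theorem 6(i) for $\alpha=1$.

## 5. Proofs of the main results

In this section $K$ denotes a quantity $(N\lambda)^{CL}$, where $C$ depends only on $d,h,f_0$ and may change from line to line.

### 5.1 Deterministic structure of a network

For $1\le l\le L+1$, let $M_l$ and $M_l'$ be the largest and second largest absolute entries of $W_l/\sigma$, and let $B_l=|v_l|_\infty/\sigma$. Each of these three numbers is replaced by $1$ if it is smaller than $1$. Put
$$m_l=N\sigma M_l,\qquad m_l'=N\sigma M_l',\qquad S_l=m_1\cdots m_l,\qquad G_l=m_{l+1}\cdots m_{L+1}.$$
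Each row of $W_l$ has $\ell^1$-norm at most $m_l$, and at most $m_l'$ once the largest entry of $W_l$ is removed. Hence $y^l$ is $S_l$-Lipschitz in $x$, and $f$ is $G_l$-Lipschitz in $y^l$. Finally, define
$$V_l=\max_i\operatorname{osc}y_i^l,\qquad T=1\vee\max_l\frac{\sigma}{V_l},\qquad U_l=\prod_{k\le l}M_k'B_k,\qquad \Lambda=G_0M_{L+1}'U_L.$$
Note that $V_l\le S_l=G_0/G_l$, that $\operatorname{osc}f\le G_0\le\Lambda$, and that $V_l$ does not depend on $v_l$.

The quantity $\Lambda$ measures the large parameters, and $T$ measures how far the signal falls below the scale of the biases. We show that a network far from all ramps must have $\Lambda T\ge1/(K\sigma)$. The tool is the largest $2\times2$ minor of the activations,
$$\Omega_l=\sup_{x,x'}\max_{a,b}\big|z_a^l(x)z_b^l(x')-z_b^l(x)z_a^l(x')\big|.$$

**Lemma 8.** *For $1\le l\le L$ we have $\Omega_l\le(5N)^l\sigma S_lU_l$. Moreover, for all $x,x'$,*
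$$-(f(x)-v_{L+1})(f(x')-v_{L+1})\le K\sigma^2\Lambda. \tag{4}$$

*Proof.* Write $z,z'$ for $z^{l-1}(x),z^{l-1}(x')$, which have nonnegative entries, and $y,y'$ for $y^l(x),y^l(x')$. We first claim that each row $w$ of $W_l$ satisfies
$$-(w\cdot z)(w\cdot z')\le m_lm_l'\,\Omega_{l-1}. \tag{5}$$
Split $w=w^+-w^-$ into positive and negative parts. Let $P=w^+\cdot z$ and $Q=w^-\cdot z$, and define $P',Q'$ likewise. We may assume $P>Q$ and $P'<Q'$. Then
$$(P-Q)(Q'-P')=PQ'-QP'-P'(P-Q)-Q(Q'-P')\le PQ'-QP'\le|w^+|_1|w^-|_1\Omega_{l-1}.$$
At most one of $w^\pm$ contains the largest entry of $W_l$, which gives (5).

The map $v\mapsto(-(a+v)(a'+v))_+$ is $|a-a'|$-Lipschitz. Therefore
$$A_1:=\max_i(-y_iy_i')_+\le m_lm_l'\Omega_{l-1}+\sigma B_lV_l.$$
At most one of two distinct rows contains the largest entry, so expanding the products gives
$$A_2:=\max_{i,j}|y_iy_j'-y_jy_i'|\le m_lm_l'\Omega_{l-1}+2\sigma B_lV_l.$$

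Next we check that $\rho(y_i)\rho(y_j')-\rho(y_j)\rho(y_i')\le A_1+A_2$. We may assume $y_i,y_j'>0$. Unless $y_j$ and $y_i'$ are both negative, the left side is at most $A_2$. If both are negative, the positive numbers $y_iy_j'$ and $y_jy_i'$ have product at most $A_1^2$ and differ by at most $A_2$, so each is at most $A_1+A_2$.

We have shown that
$$\Omega_l/S_l\le2N\sigma M_l'\,\Omega_{l-1}/S_{l-1}+3\sigma B_l.$$
Since $\Omega_0\le1=S_0$, the first assertion follows by induction. Then (5) with $l=L+1$ gives (4). ∎

**Lemma 9.** *Suppose $f$ is not constant, and let $1\le k<l\le L+1$. For each $i$ there are an index $j$ and a $(4^LG_k/G_l)$-Lipschitz scalar ramp $\psi$ such that*
$$G_l\,\|y_i^l-\psi(y_j^k)\|_\infty\le\frac{K\sigma^2\Lambda}{\min_{k<k''\le l}V_{k''}}.$$
*In particular,*
$$\operatorname{dist}(f,\mathcal R)\le K\sigma\Lambda T. \tag{6}$$

*Proof.* We first treat a single step, from layer $l-1\ge1$ to layer $l$. Let $z_j^{l-1}$ be non-constant, with its maximum at $x^*$. With $\gamma_a=z_a^{l-1}(x^*)/z_j^{l-1}(x^*)$, the definition of $\Omega_{l-1}$ gives
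$$\|z_a^{l-1}-\gamma_az_j^{l-1}\|_\infty\le\Omega_{l-1}/\operatorname{osc}z_j^{l-1}\quad\text{for all }a, \tag{7}$$
and the left side vanishes for $a=j$.

Let $j_1$ be the column of the largest entry of $W_l$, and let $j_2$ maximise $\operatorname{osc}z_j^{l-1}$. Then
$$V_l\le m_l\operatorname{osc}z_{j_1}^{l-1}+m_l'\operatorname{osc}z_{j_2}^{l-1}.$$
If the first term is at least $V_l/2$, choose $j=j_1$. The errors in (7) then enter $y_i^l$ with total weight at most $m_l'$. Otherwise choose $j=j_2$, and they enter with total weight at most $m_l$. In both cases $\operatorname{osc}z_j^{l-1}\ge V_l/(2m_l)$, and for some real $c,c'$,
$$\|y_i^l-cz_j^{l-1}-c'\|_\infty\le e_l:=2m_lm_l'\,\Omega_{l-1}/V_l.$$

If $e_l\le V_l/2$, then $|c|\operatorname{osc}z_j^{l-1}\le V_l+2e_l\le2V_l$, so $|c|\le4m_l$. If $e_l>V_l/2$, the last display holds with $c=0$ and a suitable $c'$. We may thus always take $|c|\le4m_l$.

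By Lemma 8, $G_le_l\le K\sigma^2\Lambda/V_l$. Now iterate backwards from layer $l$ to layer $k$. A composition of scalar affine maps and ReLUs is a scalar ramp, which proves the first claim. For (6), take $k=1$ and $l=L+1$, and note that $y_j^1$ is affine. ∎

### 5.2 Proof of Theorem 2: upper bound

*Choice of $\varepsilon_0$.* A continuous $f_0\notin\mathcal R$ is at positive $\Delta$-distance from $\mathcal R$. Indeed, suppose that ramps converge to $f_0$ in measure. After clipping them to the range of $f_0$, we may assume that their levels $a,b$ converge. If the coefficients of their affine parts have a bounded subsequence, then $f_0$ is a ramp. Otherwise, normalising these coefficients shows that $f_0$ takes at most two values almost everywhere, so it is constant.

Let $\mathcal N=\{\Delta(f,f_0)\le\varepsilon_0\}$. We can thus choose $\varepsilon_0$ and $c$ so that the following hold on $\mathcal N$.

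- If $f_0\ne0$, then $\|f\|_\infty\ge c$.
- If $f_0$ is not constant, the sets $\{f>t+c\}$ and $\{f<t-c\}$ both have measure at least $c$. Here $t$ is a fixed level, equal to $0$ if $f_0$ changes sign. In particular $\Lambda\ge c$.
- If $f_0\notin\mathcal R$, then $\operatorname{dist}(f,\mathcal R)\ge c$.

*Moments.* Let $p=\nu(1-1/\lambda)$. Then $\sigma^p=e^\nu\sigma^\nu$, and $E(1\vee|\zeta|)^p\le C\lambda$ by (2). Summing over entries and over pairs of entries gives $EB_l^p\le CN\lambda$ and $E(M_lM_l')^p\le CN^4\lambda^2$. By independence,
$$E\Lambda^p\le K\sigma^{\nu(L+1)},\qquad E(\sigma B_{L+1}\Lambda)^p\le K\sigma^{\nu(L+2)}. \tag{8}$$

The case $f_0=0$ is trivial. If $f_0$ is a nonzero constant, use $\|f\|_\infty\le G_0+\sum_l\sigma B_lG_l$. Each term has $p$-th moment at most $K\sigma^\nu$, and Markov's inequality concludes.

From now on $f_0$ is not constant. Let $\iota=1$ if it changes sign, and $\iota=0$ otherwise. Define a probability measure $\mu$ by
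$$d\mu\propto\Lambda^p(\sigma B_{L+1})^{\iota p}\,d\Pi.$$
If $\iota=1$, then on $\mathcal N$ either $\sigma B_{L+1}\ge c/2$, or $\Lambda\ge\sigma^{-2}/K$ by (4). By (8), the second event has probability at most $K\sigma^{\nu(L+3)}$. Hence, for every event $A\subset\mathcal N$,
$$\Pi(A)\le K\sigma^{\nu(L+1+\iota)}\int_A\Lambda^{-p}\,d\mu+\iota K\sigma^{\nu(L+3)}. \tag{9}$$
Since $\Lambda\ge c$ on $\mathcal N$, this settles the case of ramps.

For the last case we show that a small signal is unlikely to cross a given level. As in Hanin and Rolnick (2019), we integrate over a bias. We combine this with the usual count of affine pieces (Telgarsky, 2016).

**Lemma 10.** *Let $k\le l$, let $y_a^l$ be a neuron, and fix $x,x'$ and $t\in\mathbb R$. Under $\mu$, conditionally on all parameters other than $v_k$, the probability that exactly one of $y_a^l(x)$ and $y_a^l(x')$ exceeds $t$ is at most $KV_k/\sigma$.*

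*Proof.* Under $\mu$ the matrices $W_l$ and the vectors $v_l$ remain independent. Given its other coordinates, a coordinate of $v_k/\sigma$ has density $h$, or a density proportional to $h(u)(b\vee|u|)^p$ for some $b\ge1$. In both cases the density is at most $h(u)(1\vee|u|)^p\le c_h$.

Write $y_a^l(x)=\Phi(u(x)+v_k)$ with $u=W_kz^{k-1}$. Along any line, $\Phi$ is continuous with at most $(N+1)^L$ affine pieces, since each hidden layer cuts a piece into at most $N+1$ parts. Thus $\mathbf 1\{\Phi>t\}$ has at most $(N+1)^L$ jumps on the line.

Move from $u(x)$ to $u(x')$ one coordinate at a time. Each step has length at most $V_k$. Integrating over the corresponding coordinate of $v_k$, the step changes the indicator with probability at most $c_h(N+1)^LV_k/\sigma$. There are at most $N$ steps. ∎

On $\mathcal N$, the pairs $(x,x')$ with $f(x)>t\ge f(x')$ have measure at least $c^2$. Lemma 10 and Fubini's theorem therefore give, for every $k$,
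$$\mu(\mathcal N\mid\text{all parameters but }v_k)\le KV_k/\sigma,\qquad\text{hence}\qquad\int_{\mathcal N}T\,d\mu\le K. \tag{10}$$

If $f_0\notin\mathcal R$, then (6) yields $\Lambda^{-1}\le K\sigma T$ on $\mathcal N$. It follows that
$$\Lambda^{-p}\le K\sigma T\quad\text{on }\mathcal N. \tag{11}$$
For $p\ge1$ this uses $\Lambda\ge c$, and for $p<1$ it uses $T\ge1$ and $\sigma^p\le e\sigma$. Inserting (10) and (11) in (9) gives $\Pi(\mathcal N)\le K\sigma^I$, because $\nu(L+3)\ge I$. ∎

### 5.3 Proof of Theorem 2: lower bound

Call a distribution $Q$ *admissible* if it belongs to the mean-field class when $\hat Q$ is the variational posterior. When $\hat Q$ is the tempered posterior, every $Q$ is admissible.

**Proposition 11.** *Let $f_0$ be continuous and $\varepsilon\in(0,1]$. Let $f^\flat$ be a network with one hidden layer of $m\le N$ neurons and parameters bounded by $\bar A\ge1$, such that $\|f^\flat-f_0\|_\infty\le\varepsilon$. Put $\Gamma=\log(\bar ALN/\varepsilon)$. If $\lambda\ge C\Gamma$, then*
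$$-\log\Pi(\|f-f_0\|_\infty\le2\varepsilon)\le I\lambda+C(m+L)\Gamma.$$
*The same bound holds for $\operatorname{KL}(Q,\Pi)$, for some admissible $Q$ with $\int\|f-f_0\|_\infty^2\,dQ\le4\varepsilon^2$. If $f_0\in\mathcal R$, no $f^\flat$ is needed, and one can take $m=0$ and $\bar A=1$.*

*Proof.* We use Lemma 13 in Appendix B and its notation. In each construction below $\log g\le C\Gamma$, so $\varsigma=\sigma g\le1$, and $O(m+L)$ parameters are not idle. Up to $O(\log g)$, the ratios $\varsigma^2,\varsigma,1,\varsigma^{-1}$ cost at most $\lambda,0,\nu\lambda,2\nu\lambda$ respectively.

A constant function uses only the output bias, which has ratio $1$. For a nonpositive $f_0$, treat $-f_0$ and change the sign of the output weight. If $f_0$ changes sign, treat $f_0+\|f_0\|_\infty$ and subtract the constant through the output bias, at the additional cost $\nu\lambda$. It remains to consider a non-constant $f_0\ge0$.

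*Ramps.* With $a=\min f_0$ and $b=\max f_0$, write
$$f_0(x)=\rho\big(a+\rho(b-a-\rho(b-w\cdot x-c))\big).$$
This uses one neuron in each of the first three layers. Copy the result through the remaining layers, and give every hidden neuron the scale $\varsigma$. All zero parameters are idle. There are $L-1$ nonzero weights of ratio $1$ and one of ratio $\varsigma^{-1}$, and the other nonzero parameters have ratio $\varsigma$. The cost is $\nu(L+1)\lambda$.

*Other functions.* Put the neurons of $f^\flat$ in the first layer. Compute $\rho(f^\flat)$, which is within $\varepsilon$ of $f_0$, in one neuron of the second layer, and copy it to the output. Give this neuron the scale $\varsigma^2$ and all other hidden neurons the scale $\varsigma$. Its bias has ratio $\varsigma^2$, and every other zero parameter is idle. Among the nonzero weights, two have ratio $\varsigma^{-1}$ and $L-3$ have ratio $1$. The remaining nonzero parameters have ratio $\varsigma$. The cost is $\nu(L+1)\lambda+\lambda$. ∎

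Networks with one hidden layer are dense in the continuous functions. Applying Proposition 11 with $\varepsilon/2$ and a fixed $f^\flat$ completes the proof of Theorem 2. ∎

### 5.4 Proof of Theorem 4

Here $K=\sigma^{-o(1)}$, and $p>1$ eventually. Put $\eta=1/(12d)$. Fix a grid of $[0,1]^d$ that contains $0$, has mesh at most $\sigma^{2\eta}$, and has at most $C\sigma^{-1/6}$ points. Call layer $k$ *faint* if $V_k\le\sigma^{5/3}$.

*Exceptional events.* Let $\mathcal B$ be the part of $\mathcal N$ on which one of the following occurs:

1. $\Lambda>\sigma^{-\eta}$;
2. $T>\sigma^{-1-\eta}$;
3. there are faint layers $k<k'$ and a neuron $y_a^l$, with $k\le l<k'$, such that $\mathbf 1\{y_a^l>0\}$ is not constant on the grid.

In the first case $\Lambda^{-p}\le\sigma^{\eta(p-1)}\Lambda^{-1}\le K\sigma^{1+\eta(\nu-1)}T$. In the second, $\Lambda^{-p}\le C\le C\sigma^{1+\eta}T$. Both are therefore controlled by (9) and (10).

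For the third case, fix $k,k',l,a$ and a grid point $x$ at which the indicator differs from its value at $0$. This event and the faintness of $k$ and $k'$ do not involve $v_{k'}$. Integrating over $v_{k'}$ with (10) gives a factor $K\sigma^{2/3}$. We then drop the condition on $V_{k'}$ and integrate over $v_k$ with Lemma 10, which gives a second such factor. After a union bound, this part of $\mathcal B$ has $\mu$-measure at most $K\sigma^{7/6}$.

Since $\nu(L+3)\ge I+\nu-1$, inequality (9) yields
$$\Pi(\mathcal B)\le K\sigma^{I+2\eta_0}. \tag{12}$$

*Structure on $\mathcal N\setminus\mathcal B$.* By (6), $T\ge\sigma^{-1+\eta}/K>\sigma^{-2/3}$, so some layer is faint. Let $k$ be the first faint layer and $k'$ the last. We have $k'\le L$ because $V_{L+1}\ge c$. Lemma 9 between layers $k'$ and $L+1$ gives
$$\|f-\psi_1(y_{j'}^{k'})\|_\infty\le K\sigma^{1/3}\Lambda\le K\sigma^{1/4},$$
for some $j'$ and a $4^LG_{k'}$-Lipschitz scalar ramp $\psi_1$.

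If $k<k'$, the activation patterns of layers $k,\dots,k'-1$ are constant on the grid. On the grid, therefore,
$$y^{k'}(x)-y^{k'}(0)=P\,W_{k+1}D\,\big(y^k(x)-y^k(0)\big),$$
where $D$ is diagonal with entries in $\{0,1\}$ and $\|P\|_{\infty\to\infty}\le G_{k+1}/G_{k'}$. Keep only the largest entry of $W_{k+1}$, and let $j$ be its column. Multiplied by $G_{k'}$, the resulting error is at most
$$m_{k+1}'V_kG_{k+1}\le N\sigma M_{k+1}'\,\sigma^{5/3}\,G_0/V_{k+1}\le N\sigma^{5/3}\Lambda T\le N\sigma^{1/2}.$$

Whether or not $k<k'$, we obtain $|f-\psi(y_j^k)|\le K\sigma^{1/4}$ on the grid, for a $4^LG_k$-Lipschitz scalar ramp $\psi$. Both functions are $4^LG_0$-Lipschitz, and $G_0\le\sigma^{-\eta}$. Their uniform distance is thus at most $K\sigma^\eta$.

Choose ramps $R_a$ with $\|z_a^{k-1}-R_a\|_\infty\le\operatorname{dist}(z_a^{k-1},\mathcal R)+\sigma^3$. Using a countable dense subset of $\mathcal R$, we can take $R_a$ to be a measurable function of $z_a^{k-1}$ alone. No layer before $k$ is faint, so $G_{k-1}\le\sigma^{-2}$. Lemma 9 then gives $G_{k-1}\|z_a^{k-1}-R_a\|_\infty\le K\sigma^{1/4}$; for $k\le2$ the $z_a^{k-1}$ are already ramps. Hence
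$$\Big\|f-\psi\Big(v_{k,j}+\sum_aW_{k,ja}R_a\Big)\Big\|_\infty\le K\sigma^\eta\le\sigma^{\eta_0}\quad\text{on }\mathcal N\setminus\mathcal B. \tag{13}$$
It remains to divide (12) by the bound $\Pi(\mathcal N)\ge\sigma^I/K$ of Theorem 2. ∎

### 5.5 Proof of Theorem 5

We use the following approximation result of Castillo and Egels (2025, Section 5.1 and Appendix C.2), which builds on Kohler and Langer (2021). For large $n$, each $f_0\in\mathcal G$ is within $C\phi_n$, in the supremum norm, of a ReLU network of depth at most $C\log n$, with parameters bounded by $n^C$, whose width $N_*$ satisfies $N_*^2\le Cn\phi_n^2/\log^{3+2\delta}n$.

Prepend a layer that outputs $(x,1)$. Remove all later biases by carrying the constant $1$ in an additional neuron. Complete the depth to $L$ by copying the positive and negative parts of the output. The new network has $O(N_*^2\log n+L)$ nonzero parameters, and in Lemma 13 with $\varepsilon=\phi_n$ we have $\log g\le C\log^2n$.

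Give layer $l$ the scale $\varsigma^{l-L-1}$. All zero parameters are then idle. The $d+1$ nonzero parameters of the first layer have ratio $\varsigma^{-L}$, and all the other nonzero parameters have ratio $\varsigma$. We obtain an admissible $Q$ with $\int\|f-f_0\|_\infty^2\,dQ\lesssim\phi_n^2$ and
$$\operatorname{KL}(Q,\Pi)\le(d+1)\nu(L+1)\lambda+Cn\phi_n^2.$$

The first bound of the theorem follows from (18) with $\varphi=(1-\alpha)nD_\alpha(f,f_0)$. Under $\Pi$, the variable $s(\theta)$ is binomial with at most $4LN^2$ trials and success probability at most $C\sqrt\sigma$. Thus $\int e^{\lambda s/4}\,d\Pi\le e$ for large $n$, and the second bound follows from (18) with $\varphi=\lambda s/4$.

For the converse, let $A=\{\operatorname{osc}f\ge t/2\}$. By (8), $\Pi(A)\le Kt^{-\nu}\sigma^{\nu(L+1)}\le e^{-L\lambda/2}$. Lemma 13, applied to the zero network with unit scales, gives an admissible $Q$ with $\int\|f\|_\infty^2\,dQ\le t^2$ and $\operatorname{KL}(Q,\Pi)\le1$. Taking $\varphi=(L\lambda/2)\mathbf 1_A$ in (18), we get
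$$(L\lambda/2)\,E_{f_0}\hat Q(A)\le2nt^2+2.$$
Hence $E_{f_0}\hat Q(A)\le1/2$ for small $c_0$. Outside $A$, we have $|f-f_0|\ge t/8$ on a set of measure at least $1/4$, so $D_\alpha(f,f_0)\gtrsim t^2$ by (1). ∎

### 5.6 Proof of Theorem 6

Write $Z(A)=\int_Ae^{-\alpha\mathcal L_n}\,d\Pi$ and $O=\{\operatorname{osc}f\le1/n\}$. Since $L\to\infty$, we have $\lambda=o(n)$ and $\sigma^I=e^{-\kappa n+o(n)}$. By (8),
$$\Pi(O^c)\le e^{-\kappa n+o(n)}. \tag{14}$$
Let $\bar Y$ and $s_Y^2$ be the empirical mean and variance of the $Y_i$. For $f\in O$,
$$\frac1n\sum_i(Y_i-f(X_i))^2\ge\Big(1-\frac1n\Big)\big\{s_Y^2+(\bar Y-f(0))^2\big\}-\frac1n.$$
The law of large numbers then gives, uniformly over $O$,
$$\alpha\mathcal L_n(f)/n\ge\kappa^*+\alpha(f(0)-\bar f_0)^2/8-o_P(1). \tag{15}$$

*Part (i).* By Yang and Zhou (2025, Corollary 2.4(3)), for $\beta<(d+3)/2$ a $\beta$-Hölder function is within $Cm^{-\beta/d}$, in the supremum norm, of a network with one hidden layer of $m$ neurons and parameters bounded by $Cm^C$. Their result is stated on a ball, and passes to the cube by extension and an affine change of variables.

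Take $m=\lceil n\varepsilon_n^2/\log n\rceil$. Proposition 11 and Lemma 12 provide an admissible $Q$ with
$$\mathcal F(Q)\le I\lambda+O_P(n\varepsilon_n^2).$$
By Theorem 2 and (16), $Z(\mathcal N)=O_P(K\sigma^I)$. By (1), (14) and (16), $EZ(\mathcal N^c\cap O^c)\le e^{-(\kappa+c)n}$. By (15), $Z(O)\le e^{-\kappa^*n+o_P(n)}$. Since $\kappa<\kappa^*$, it follows that $Z(\mathcal N^c)=O_P(\sigma^Ie^{-cn})$.

We deduce the following criterion, which is used again below.

> $(\ast)$ If $EZ(A_n\cap\mathcal N)\le K\sigma^Ie^{-t_n}$ and $t_n/(n\varepsilon_n^2)\to\infty$, then $E_{f_0}\hat Q(A_n)\to0$.

Indeed, we may decrease $t_n$ so that $t_n=o(n)$. Then (17) with $\varphi=t_n\mathbf 1_{A_n}$ gives
$$t_n\hat Q(A_n)\le\mathcal F(Q)+\log\big\{Z(\mathcal N)+e^{t_n}Z(A_n\cap\mathcal N)+e^{t_n}Z(\mathcal N^c)\big\}.$$
The logarithm is at most $-I\lambda+\log K+O_P(1)$, so the two terms $I\lambda$ cancel. As $\log K\lesssim L\log n=o(n\varepsilon_n^2)$, the right side is at most $O_P(n\varepsilon_n^2)$. This proves $(\ast)$.

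By (16) and Theorem 2, the criterion applies to $A_n=\{D_\alpha(f,f_0)\ge\omega_n\varepsilon_n^2\}$ with $t_n=(1-\alpha)\omega_nn\varepsilon_n^2$.

*Part (ii).* Apply Proposition 11 to the constant $\bar f_0$ with accuracy $1/n$. The resulting $Q$ has $\operatorname{KL}(Q,\Pi)=o(n)$, hence $\mathcal F(Q)=\kappa^*n+o_P(n)$. Let $A=\{\|f-\bar f_0\|_\infty>\varepsilon\}$. Since $\kappa>\kappa^*$, (14) and (15) give, for some $c>0$,
$$Z(A^c)\le e^{-\kappa^*n+o_P(n)},\qquad Z(A)\le e^{-(\kappa^*+c)n+o_P(n)}.$$
Now (17) with $\varphi=cn\mathbf 1_A$ yields $cn\,\hat Q(A)\le o_P(n)$. ∎

### 5.7 Proof of Theorem 7

Part (i) follows from (12), (13) and $(\ast)$ with $t_n=2\eta_0\lambda$.

For part (ii), linear interpolation approximates $x^2$ within $m^{-2}$ using $m$ neurons. The proof of Theorem 6(i), including $(\ast)$, therefore applies with $n\varepsilon_n^2=n^{1/5}\log^{4/5}n$. Let $\varepsilon=n^{-2/5}\log^{-2}n$ and $A=\{\Delta(f,f_0)\le\varepsilon\}$. By $(\ast)$, it suffices to show that
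$$\Pi(A)\le K\sigma^I\big(e^{-c/\sqrt\varepsilon}+\sigma^{2\eta_0}\big).$$

*Reduction to second differences.* Put $J=\lfloor(2160\,\varepsilon)^{-1/2}\rfloor$ and $\tau=1/(3J)$. For $u\in[0,\tau]$, consider the points $u+i\tau$, $0\le i<3J$. If $f\in A$, then for at least half of the values of $u$, the average of $1\wedge|f-f_0|$ over these points is at most $2\varepsilon$. By Fubini's theorem, there is a deterministic $u$ for which this holds on an event $A'\subset A$ with $\Pi(A')\ge\Pi(A)/2$.

On $A'$, at most $216J^3\varepsilon\le J/10$ of the points have $|f-f_0|>\tau^2/4$. Call the other points good. Group all the points into $J$ consecutive triples, and let $\nabla_s^2$ be the second difference over the $s$-th triple. Thus $\nabla_s^2f_0=2\tau^2$.

On $A'\setminus\mathcal B$, the approximant in (13) is within $3\tau^2/8$ of $f_0$ at the good points, because $\sigma^{\eta_0}\le\tau^2/8$. The values of $f_0$ at distinct points differ by at least $\tau^2$. Hence the approximant equals a clipping level of $\psi$ at no more than two good points. On a triple of good unclipped points, $\psi$ acts as a fixed affine map, and the second difference of the approximant is at least $\tau^2/2$. Therefore, for the first faint layer $k$ and some $j$, the following event occurs:
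$$\mathcal E_{k,j}=\Big\{\text{at least }0.8J\text{ of the numbers }\textstyle\sum_aW_{k,ja}\nabla_s^2R_a\text{ have the same strict sign}\Big\}.$$

*Probability of $\mathcal E_{k,j}$.* Under $\mu$, the signs of the $W_{k,ja}$ are independent and uniform, given their absolute values and the earlier layers. A ramp on $[0,1]$ has at most two kinks, so each sign enters at most two of the $J$ sums.

Let $\chi_s$ be the indicator that the $s$-th sum is positive. Its conditional mean is at most $1/2$. The inequality of Finner (1992) states that $E\prod_sF_s\le\prod_s(EF_s^2)^{1/2}$ for nonnegative functions of independent variables, when each variable enters at most two of the functions. Conditionally, for $t>0$,
$$E\,e^{t\sum_s\chi_s}\le\Big(\frac{1+e^{2t}}2\Big)^{J/2}\le e^{J(t/2+t^2/4)}.$$
Taking $t=0.6$, and treating negative sums in the same way, gives $\mu(\mathcal E_{k,j})\le2e^{-0.09J}$.

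*Conclusion.* The event $\mathcal E_{k,j}$ does not involve $v_l$ for $l\ge k$. When $k$ is the first faint layer, $T=\sigma/V_l$ for some $l\ge k$. Hence (9), (11) and the conditional bound in (10) give
$$\Pi(A'\setminus\mathcal B)\le K\sigma^I\sum_{k,j}\sum_{l\ge k}\int_{\mathcal N\cap\mathcal E_{k,j}}\frac{\sigma}{V_l}\,d\mu\le K\sigma^Ie^{-0.09J}.$$
Adding (12) finishes the proof. ∎

## Appendix A. A variational inequality

The next lemma is standard; see Zhang (2006) and Alquier and Ridgway (2020). Let
$$\mathcal F(Q)=\alpha\int\mathcal L_n\,dQ+\operatorname{KL}(Q,\Pi).$$
A Gaussian computation gives
$$E_{f_0}e^{-\alpha\mathcal L_n(f)}=e^{-(1-\alpha)nD_\alpha(f,f_0)}. \tag{16}$$

**Lemma 12.** *Let $Q$ be admissible, and let $\varphi\ge0$ be a function of the parameters. Then*
$$\int\varphi\,d\hat Q\le\mathcal F(Q)+\log\int e^{\varphi-\alpha\mathcal L_n}\,d\Pi. \tag{17}$$
*If $\int\|f-f_0\|_\infty^2\,dQ\le\varepsilon^2$, then $\mathcal F(Q)=\operatorname{KL}(Q,\Pi)+O_P(1+n\varepsilon^2)$, and*
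$$E_{f_0}\int\varphi\,d\hat Q\le\frac{n\varepsilon^2}{2}+\operatorname{KL}(Q,\Pi)+\log\int e^{\varphi-(1-\alpha)nD_\alpha(f,f_0)}\,d\Pi. \tag{18}$$

*Proof.* The divergence from $Q$ to the tempered posterior is $\mathcal F(Q)$ plus a term independent of $Q$. Hence $\mathcal F(\hat Q)\le\mathcal F(Q)$, and (17) is the Donsker–Varadhan inequality. Next,
$$\int\mathcal L_n\,dQ=\frac12\sum_i\int(f-f_0)^2(X_i)\,dQ-\sum_i\xi_i\int(f-f_0)(X_i)\,dQ.$$
The first term lies in $[0,n\varepsilon^2/2]$. The second is centred with variance at most $n\varepsilon^2$. Finally, (18) follows from (17), Jensen's inequality and (16). ∎

## Appendix B. Rescaling a network

Assign a positive scale to each hidden neuron, and the scale $1$ to the inputs and the output. The *ratio* $r_k$ of a weight is the scale of its target divided by that of its source. The ratio of a bias is the scale of its neuron. By homogeneity of $\rho$, the parameters $(r_k\bar\theta_k)$ and $(\bar\theta_k)$ define the same function. Set
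$$\operatorname{cost}(r)=\begin{cases}\nu\log(r/\sigma)&\text{if }r\ge\sigma,\\ \log(\sigma/r)&\text{if }r<\sigma.\end{cases}$$

**Lemma 13.** *Let $\theta^\circ$ be a network with realisation $f^\circ$, and let $\varepsilon\in(0,1]$. With $C_0=C_0(h)$ large enough, define*
$$a_l=1\vee\max_i\Big(|v_{l,i}^\circ|+\sum_j|W_{l,ij}^\circ|\Big),\qquad A=\prod_la_l,\qquad g=C_0AL^2N^4/\varepsilon,\qquad\varsigma=\sigma g.$$
*Given a choice of scales, call parameter $k$ idle if $\theta_k^\circ=0$ and $r_k\ge\varsigma$. Let*
$$\mathcal C=1+\sum_{k\text{ not idle}}\big(\operatorname{cost}(r_k)+C\log g\big).$$
*Then $\Pi(\|f-f^\circ\|_\infty\le\varepsilon)\ge e^{-\mathcal C}$. There is also an admissible $Q$ with $\int\|f-f^\circ\|_\infty^2\,dQ\le\varepsilon^2$ and $\operatorname{KL}(Q,\Pi)\le\mathcal C$.*

*Proof.* Put $\bar\theta_k=\theta_k/r_k$, and let $u_l$ be the sum of $|\bar\theta_k-\theta_k^\circ|$ over layer $l$. The activations of $\theta^\circ$ in layer $l$ are bounded by $A_l=a_1\cdots a_l$. The uniform difference $e_l$ between the networks $\bar\theta$ and $\theta^\circ$ in that layer satisfies $e_l\le(a_l+u_l)e_{l-1}+u_lA_{l-1}$. By induction,
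$$\|f-f^\circ\|_\infty\le A\Big\{\prod_l(1+u_l)-1\Big\}. \tag{19}$$

For idle parameters, require $|\zeta_k|\le C_1LN^2$. By a union bound, this holds with probability at least $1/2$ if $C_1$ is large. For the other parameters, require $|\bar\theta_k-\theta_k^\circ|\le1/g$. With $x=r_k/\sigma$, each such requirement has probability at least
$$\frac{2x}{c_h\,g}(1+2Ax)^{-1-\nu}\ge\exp\{-\operatorname{cost}(r_k)-C\log g\}.$$
On the intersection of these events, $u_l\le2C_1LN^4/g$, so (19) is at most $\varepsilon$. This proves the first claim. For the tempered posterior, take $Q$ to be $\Pi$ conditioned on this intersection.

In the mean-field case, keep the prior for the idle parameters, and let $\theta_k=r_k(\theta_k^\circ+\zeta_k/g)$ for the others. By (2) and Jensen's inequality, each of the latter contributes at most
$$\log(g/x)+2\log c_h+(1+\nu)\log\{1+x(A+E|\zeta|)\}\le\operatorname{cost}(r_k)+C\log g$$
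to the divergence. The $u_l$ are independent, and $\|u_l\|_{L^2(Q)}\le CN^2/g$ since $\nu>2$. Expanding the product in (19) bounds its $L^2(Q)$-norm by $A\{(1+CN^2/g)^{L+1}-1\}\le\varepsilon$. ∎

## References

S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.*, 52(4), 2024.

S. Agapiou, I. Castillo and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, 48(3), 2020.

I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *J. Mach. Learn. Res.*, 26(122), 2025. arXiv:2406.03369.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.

S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28(2), 2000.

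B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.

A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.

J. Kobialka, E. Sommer, C. Kolb, J. Kwon, D. Dold and D. Rügamer. On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030, 2026.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 49(4), 2021.

I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *J. Mach. Learn. Res.*, 26(94), 2025.

C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi and D. Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276, 2026.

B. Neyshabur, R. Salakhutdinov and N. Srebro. Path-SGD: path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

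H. D. Nguyen, J. Westerhout and J. Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.

N. Polson and V. Ročková. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.

C.-H. Rhee, J. Blanchet and B. Zwart. Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Ann. Probab.*, 47(6), 2019.

P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48(4), 2020.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

Q. Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958, 2024.

Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*, 2025. arXiv:2304.01561.

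T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5), 2006.
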